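# Exactly Truthful Online Mechanism Design from Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In online mechanism design, a center makes a sequence of decisions for self-interested agents who arrive over time with private values. Parkes, Singh and Yanovsky showed that sparse sampling gives an $\epsilon$-efficient mechanism whose run-time does not depend on the number of states. Truth-telling is only a $4\epsilon$-equilibrium of their mechanism, and the number of samples is exponential in the horizon. We remove both limitations, with the same form of run-time bound. For horizon $T$, $n$ decisions per state and total value at most $V$, we obtain $\epsilon$-efficiency in an *exact* Bayesian-Nash equilibrium from a *fixed* set of $O(T^3V^2\log n/\epsilon^2)$ sampled arrival sequences. Type spaces are arbitrary, agents may delay their reports, and the dependence on $V$, $n$ and $\epsilon$ is optimal. This mechanism uses free disposal. A second mechanism is exactly truthful without free disposal, using a bounded but exponential number of samples.

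## 1 Introduction

Mechanism design seeks rules that produce good collective decisions when the relevant information is held by self-interested agents. In the online problem these agents come and go, and the center must act before it has heard from all of them. An agent can then manipulate the timing of its report as well as its content.

Parkes and Singh [19] cast this problem as a Markov decision process (MDP) and implemented the optimal policy with an online Vickrey-Clarke-Groves (VCG) mechanism. Like the later efficient dynamic mechanisms [1, 2], theirs needs an exact solution of the MDP. Parkes, Singh and Yanovsky [20] substituted the sparse-sampling algorithm of Kearns et al. [14]. This eliminates the dependence on the number of states, but leaves a $4\epsilon$ slack in the incentive constraints.

Exact incentives have since been obtained from samples in other settings. Ironing makes sampling-based policies truthful in restricted dynamic auctions, without a general guarantee of near-optimality [5, 18]. For a single item, near-optimal posted prices can be learned from samples [12]. The closest general result is the Bernoulli-factory reduction of Dughmi et al. [6], extended to revenue by Cai et al. [3]. It treats static problems. Its number of samples is bounded only in expectation, and grows with the size of a cover of the type space, which can be exponential in the dimension. Gonczarowski and Weinberg [7] identify this growth as the obstacle to learning exactly truthful auctions from polynomially many samples.

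In this paper we show that polynomially many samples, all drawn in advance, suffice for exact truthfulness and $\epsilon$-efficiency in online mechanism design (Theorem 3). The mechanism plans in an MDP built from its samples. Its decisions are slightly overfitted, so that, given those decisions, a sampled arrival is not distributed like a real one. We compensate by occasionally feeding the policy a fictitious arrival. A single spare sample per period lets us choose this arrival so that the compensation is exact. Every agent then faces the expected payoffs of the sampled MDP, in which VCG payments can be computed without error. We also give a lower bound on the number of samples (Theorem 4), and a mechanism for domains that do not allow fictitious arrivals (Theorem 5).

Several ingredients come from earlier work. Entropy-regularized VCG is due to Huang and Kannan [11], and the stability of exponential weights to McSherry and Talwar [15]. Soft Bellman equations [8] and product empirical distributions [9] are standard. Jung et al. [13] analyze overfitting through the posterior distribution of the sample. Surrogate types appear in Hartline et al. [10], and writing a distribution as a dominated part plus a residual is Nummelin's splitting [17]. Our contribution is to sample this residual exactly from a fixed data set, online, and to show that doing so preserves the incentives of online VCG.

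## 2 Preliminaries

**Online Mechanism Design.** The center makes decisions $k=(k_1,\dots,k_T)$ in periods $1,\dots,T$. Agent $i$ has a private type $\theta_i=(a_i,l_i,v_i)$, consisting of an arrival period, a departure period, and a value $v_i(k)\ge0$ that depends on the decisions in $[a_i,l_i]$. It maximizes expected value minus payment.

The types arriving in period $t$ form a finite *batch* with distribution $f_t$. Batches are independent across periods, which is how we read the i.i.d. arrivals of [20]. The $f_t$ may differ, and types within a batch may be correlated. The center knows these distributions only through samples. A *scenario* is one independent draw of all $T$ batches.

**The MDP.** A state in period $t$ is a history $h_t=(y_1,k_1,\dots,k_{t-1},y_t)$, where each $y_s$ is a batch of reports and $k_s\in K(h_s)$. The menu $K(h)$ is nonempty and has at most $n$ decisions, where $n\ge2$. We write $(h,k,y)$ for the successor of $h$ under decision $k$ and batch $y$. For convenience, period $0$ has one state $h_0$ and one dummy decision, and the batch of period $T+1$ is always empty.

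States of period $T+1$ are terminal, and $w(h)$ denotes the total reported value in such a state. We assume $0\le w\le V$ for all permitted reports. In the notation of [20] one can take $V=TR_{\max}$. Let OPT be the optimal expected total value of an online policy that knows the $f_t$ and sees true types. A mechanism is *$\epsilon$-efficient* if its expected total true value under truthful reports is at least $\mathrm{OPT}-\epsilon$.

All functions are assumed measurable. Run-times count real arithmetic (including $\exp$ and $\ln$), random draws, and evaluations of $K$ and $w$ at unit cost.

**Incentives.** An agent reports at most once, and not before it arrives. It may observe all past and current reports, all past decisions and the current state. It does not observe the center's samples or the payments of other agents.

**Definition 1** *(exact BNE) Truth-telling is an exact Bayesian-Nash equilibrium if, whenever the others are truthful, an agent maximizes its expected utility by reporting its true type on arrival. This must hold for every type, conditional on everything the agent has observed, and against all strategies that choose adaptively whether, when and what to report.*

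Averaging over observations gives the equilibrium condition of [20] with zero slack.

Fix an agent $i$ and a state $h$ of period $t\ge a_i$. Let $h^+$ be obtained from $h$ by deleting the report of $i$, if there is one, and inserting the true type $\theta_i$ in period $a_i$. Throughout we assume *monotone menus*:
$$K(h)\subseteq K(h^+).$$
In particular, $h^+$ is again a state. For an agent who has not reported, this is the sufficient condition for stalling given in [20], imposed in each period. For a misreport, it makes explicit a step of the proof in [20], that the decisions induced by a lie are also available under the truth. It holds trivially when menus do not depend on reports.

We say there is *free disposal* if decisions from the menus can be carried out even when the state contains fictitious reports and omits real ones. For example, a resource assigned to a fictitious agent stays idle. This holds whenever physical feasibility depends only on earlier decisions. It can fail when agents themselves supply the capabilities, and Section 5 treats that case.

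**Definition 2** *(online VCG payments) Let $W$ be a function on states. If the report of agent $i$, with valuation $\hat v_i$, enters the state in period $t$, then on its reported departure the agent pays*
$$p_i=\hat v_i(k)-\big[W(h_t)-W(h_t\setminus i)\big].\tag{1}$$
*An agent whose report does not enter the state pays nothing.*

We call the bracketed term the *rebate*. The result that we improve is the following.

**Theorem 1** *(Parkes, Singh & Yanovsky [20]) If decisions and the values in (1) are computed by sparse sampling, the mechanism is $\epsilon$-efficient and truth-telling is a $4\epsilon$-BNE. Each decision or payment takes $O((nC)^T)$ time and samples, where $C$ is polynomial in $n$, $T$, $R_{\max}$ and $1/\epsilon$.*

## 3 Solving a Sampled MDP

Fix $0<\epsilon\le V$ and set
$$\lambda=\frac{\epsilon}{2T\ln n},\qquad \delta=\frac{\epsilon}{2TV},\qquad m=\left\lceil\frac{12\,T^3V^2\ln n}{\epsilon^2}\right\rceil .$$
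Draw $m+1$ scenarios, and let $z_{t,0},\dots,z_{t,m}$ be their batches for period $t$. We call $(z_{t,1},\dots,z_{t,m})$ *row $t$*, and $z_{t,0}$ its *spare*. In the *sampled MDP*, the batch of each period is an independent, uniformly chosen entry of its row.

We solve this MDP with a soft maximum. Put $W=w$ on terminal states, and for a state $h$ of period $t\le T$ define
$$Q(h,k)=\frac1m\sum_{j=1}^mW(h,k,z_{t+1,j}),\qquad W(h)=\lambda\ln\sum_{k\in K(h)}e^{Q(h,k)/\lambda},$$
$$\pi(k|h)=e^{(Q(h,k)-W(h))/\lambda}.$$
Let $U(h)$ be the expected terminal value of $w$ when $\pi$ is run from $h$ in the sampled MDP. As functions on the states of period $t$, all of $Q$, $W$, $\pi$ and $U$ depend only on the rows after $t$, and they are symmetric in the entries of each row.

**Lemma 1** *The policy $\pi$ has the following properties.*

- *(Comparison) If $h$ and $h'$ are states of the same period $t\le T$ and $K(h)\subseteq K(h')$, then*
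$$\sum_{k\in K(h)}\pi(k|h)\,[Q(h',k)-Q(h,k)]\le W(h')-W(h).\tag{2}$$
- *(Stability) Along any fixed history, replacing one entry of row $t$ multiplies $\prod_{s<t}\pi(k_s|h_s)$ by a factor in $[e^{-\delta},e^{\delta}]$.*
- *(Near-Optimality) $E\,U(h_0)\ge \mathrm{OPT}-\epsilon/2$, where the expectation is over the samples.*

**Proof:** By the Gibbs variational formula,
$$W(h)=\max_\mu\Big\{\sum_k\mu_kQ(h,k)+\lambda\,\mathrm{Ent}(\mu)\Big\},\tag{3}$$
where $\mu$ ranges over distributions on $K(h)$ and $\mathrm{Ent}(\mu)\in[0,\ln n]$ is the entropy. The maximum is attained at $\pi(\cdot|h)$. Using $\mu=\pi(\cdot|h)$ as a candidate in the formula for $W(h')$ and subtracting $W(h)$ gives (2).

By (3), $0\le W\le V+\lambda T\ln n\le 3V/2$. Replacing an entry of row $t$ leaves the function $W$ of period $t$ unchanged, and so moves $Q$ in period $t-1$ by at most $3V/(2m)$. Averages and soft maxima are nonexpansive in the supremum norm, so the same bound holds for $Q$ and $W$ in all periods before $t$. Each $\ln\pi(k_s|h_s)$ therefore moves by at most $3V/(m\lambda)$, and their sum by at most $3TV/(m\lambda)\le\delta$.

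Finally, backward induction in (3) shows that $U(h_0)\ge W(h_0)-\lambda T\ln n$, and that $W(h_0)$ is at least the value of any fixed policy in the sampled MDP. One uniformly chosen entry from each row is distributed as a true scenario. Hence the sampled value of a fixed policy has expectation equal to its true value, and $E\,W(h_0)\ge\mathrm{OPT}$. ∎

## 4 Exactly Truthful Online Mechanism Design

In this section we assume free disposal. The past decisions of $\pi$ carry information about row $t$, but none about the real batch of period $t$. Running $\pi$ on real arrivals therefore need not give agents the payoffs that $W$ predicts, even on average over the samples. The following mechanism corrects the difference.

**Definition 3** *(switching mechanism) The mechanism starts out* live. *At the start of each period $t=1,\dots,T$, if it is still live, it* switches *permanently with probability $\delta$, using an independent coin. It then chooses the batch $y_t$ as follows.*

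1. *If it is live, $y_t$ consists of the reports received in period $t$.*
2. *If it has just switched, let $\ell_1=\prod_{s<t}\pi(k_s|h_s)$. Let $\ell_0$ be the same product, along the same history, recomputed with the spare $z_{t,0}$ in place of $z_{t,1}$. For $j\in\{0,1\}$, it sets $y_t=z_{t,j}$ with probability*
$$r_j=\frac{\ell_j-(1-\delta)\ell_{1-j}}{\delta(\ell_0+\ell_1)}.\tag{4}$$
3. *If it switched earlier, $y_t$ is a uniformly chosen entry of row $t$.*

*In every case it draws $k_t$ from $\pi(\cdot|h_t)$. Payments are given by (1).*

We have $r_0+r_1=1$, and stability gives $\ell_j\ge e^{-\delta}\ell_{1-j}\ge(1-\delta)\ell_{1-j}$. Thus (4) is a probability distribution for every realization of the samples. Agents may be told whether the switch has occurred.

We first show that transitions agree in expectation with those of the sampled MDP. Both the equilibrium and the efficiency bound follow from this.

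Let all agents be truthful, except possibly one agent $i$. Let $I_t$ be the information available after the reports of period $t$ and before the decision $k_t$. It comprises the reports, the state, the switch status so far and the private coins of $i$. Let $g_t$ be the state $h_t$ with any report that $i$ makes in period $t$ removed. When no agent is singled out, $g_t=h_t$.

**Lemma 2** *Let $0\le t\le T$, with $t\ge a_i$ if an agent $i$ is singled out. Let $\Phi$ be a bounded function on states of period $t+1$. It may depend on $I_t$ and on the rows after $t+1$, but not otherwise on the samples. Then*
$$E[\Phi(g_{t+1})\mid I_t]=E\Big[\sum_{k}\pi(k|h_t)\,\frac1m\sum_{j=1}^m\Phi(h_t,k,z_{t+1,j})\ \Big|\ I_t\Big].\tag{5}$$

**Proof:** If $t=T$, or if the mechanism has switched by period $t$, then (5) holds by definition, even conditional on all the samples.

Otherwise, condition on $I_t$ and on all samples outside period $t+1$. Write $z_j=z_{t+1,j}$, and let $\langle\cdot\rangle$ denote expectation over independent $z_0,\dots,z_m\sim f_{t+1}$. True types and coins are independent of the samples, and reports are functions of types, coins and earlier observations. The samples have therefore influenced $I_t$ only through the decisions. By Bayes' rule, the conditional density of $(z_0,\dots,z_m)$ relative to the product distribution is $c\prod_{s<t}\pi(k_s|h_s)$, for a normalizing constant $c$.

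Fix $k\in K(h_t)$. The joint density of these samples and the event $k_t=k$ is $c\,\ell_1$, where $\ell_0,\ell_1,r_0,r_1$ are the quantities of Definition 3 for period $t+1$ with $k_t=k$. Under our conditioning, $\phi(z)=\Phi(h_t,k,z)$ is a fixed function. Put
$$\bar\phi=\langle\phi(z_0)\rangle,\qquad \psi=r_0\phi(z_0)+r_1\phi(z_1).$$
The true batch of period $t+1$ is an independent draw from $f_{t+1}$. So the contribution of $k$ to the left side of (5) is
$$c\,(1-\delta)\langle\ell_1\rangle\bar\phi+c\,\delta\langle\ell_1\psi\rangle.\tag{6}$$

Swapping $z_0$ and $z_1$ preserves the product distribution, exchanges $\ell_0$ with $\ell_1$, and leaves $\psi$ unchanged. Therefore
$$\begin{aligned}
\delta\langle\ell_1\psi\rangle&=\tfrac\delta2\langle(\ell_0+\ell_1)\psi\rangle\\
&=\tfrac12\sum_{j=0,1}\big\langle(\ell_j-(1-\delta)\ell_{1-j})\,\phi(z_j)\big\rangle\\
&=\langle\ell_1\phi(z_1)\rangle-(1-\delta)\langle\ell_1\phi(z_0)\rangle .
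\end{aligned}$$
Since $\ell_1$ does not involve the spare, $\langle\ell_1\phi(z_0)\rangle=\langle\ell_1\rangle\bar\phi$. Thus (6) equals $c\langle\ell_1\phi(z_1)\rangle$. By the symmetry of $\ell_1$ in $z_1,\dots,z_m$, this is $c\langle\ell_1\frac1m\sum_{j=1}^m\phi(z_j)\rangle$, which is the contribution of $k$ to the right side of (5). Sum over $k$ and average over the remaining samples. ∎

**Theorem 2** *Truth-telling is an exact BNE of the switching mechanism, and a truthful agent has nonnegative utility in every realization. If menus do not depend on reports, each agent's expected payment in equilibrium is nonnegative.*

**Proof:** Let agent $i$ arrive in period $a$, and take all expectations conditional on what it sees before its first move. If the mechanism has already switched, the agent cannot affect the decisions and pays nothing, so all claims hold. Suppose the mechanism is live, and fix any strategy for $i$.

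Define $\Gamma(h)=W(h^+)-W(h)$, and for $a\le t\le T$ let $\rho_t=W(h_t)-W(g_t)$. Then $\rho_t$ is the rebate if the report of $i$ enters the state in period $t$, and is zero otherwise. Because $h_t^+=g_t^+$,
$$\Gamma(g_t)=\Gamma(h_t)+\rho_t.\tag{7}$$
Apply Lemma 2 to $\Phi(h_t,k,z)=W(h_t^+,k,z)-W(h_t,k,z)$. Then apply (2) with $h'=h_t^+$, as monotone menus permit. This gives
$$E\,\Gamma(g_{t+1})=E\sum_k\pi(k|h_t)[Q(h_t^+,k)-Q(h_t,k)]\le E\,\Gamma(h_t).\tag{8}$$

In the terminal state, $\Gamma(g_{T+1})$ equals $v_i(k)-\hat v_i(k)$ if a report of $i$ entered the state, and $v_i(k)$ if none did. In both cases the agent's utility is
$$u_i=\Gamma(g_{T+1})+\sum_{t=a}^T\rho_t .$$
Telescoping (7) and (8) yields $E\,u_i\le E\,\Gamma(g_a)$, and the right side does not depend on the strategy. A truthful report in period $a$ gives $h_a=g_a^+$, and so $u_i=\rho_a=\Gamma(g_a)$ in every realization. Truth-telling attains the bound.

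For the second claim, consider states that contain no report of $i$. On terminal states of this kind $\Gamma=v_i\ge0$. Inequality (2) carries $\Gamma\ge0$ back one period at a time, so $\Gamma(g_a)\ge0$.

For the last claim, let $i$ be truthful and put $\Gamma'(h)=W(h\setminus i)-W(h)$. When menus do not depend on reports, the derivation of (8) also applies to $\Gamma'$. Telescoping gives $E[-v_i(k)]\le E\,\Gamma'(h_a)=-E\rho_a$, that is, $E\,p_i\ge0$. ∎

We can now state the main result.

**Theorem 3** *Assume free disposal. For every $0<\epsilon\le V$, the switching mechanism is $\epsilon$-efficient in an exact BNE and is ex post individually rational. It uses exactly*
$$m+1=\left\lceil 12\,T^3V^2\ln n/\epsilon^2\right\rceil+1$$
*scenarios, whatever the type space and the number of states. Each decision or payment takes worst-case time $O((nm)^T)$.*

**Proof:** The incentive claims are Theorem 2. Under truthful play, Lemma 2 with $\Phi=U$ gives $E\,U(h_{t+1})=E\,U(h_t)$ for $t=0,\dots,T$. By Lemma 1,
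$$E\,w(h_{T+1})=E\,U(h_0)\ge\mathrm{OPT}-\epsilon/2 .$$
The true total value equals $w(h_{T+1})$ if there is no switch, and is nonnegative in any case. A switch has probability at most $T\delta$, so the further loss is at most $VT\delta=\epsilon/2$.

Evaluating $W$ or $\pi$ recursively at a state of period $s\ge1$ takes time $O((nm)^{T-s+1})$. A payment needs two evaluations. A decision needs one, and at the switch one more for each earlier period, whose costs form a geometric sum. ∎

The next result shows that the sample bound is optimal up to a factor $O(T^2)$, even against policies that ignore incentives. Its proof is the standard hypercube argument from agnostic learning. We leave the optimal dependence on $T$ open.

**Theorem 4** *Let $T\ge2$ and $\epsilon\le V/16$. There is a problem with report-independent menus in which any policy that uses $M$ scenarios, and is $\epsilon$-efficient for all arrival distributions, has $M>(T-1)\lfloor\log_2n\rfloor V^2/(512\epsilon^2)$.*

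**Proof:** In each of the first $T-1$ periods nobody arrives and the center chooses $\lfloor\log_2n\rfloor$ bits. The only decision available in period $T$ is the resulting string $x$, of length $J=(T-1)\lfloor\log_2n\rfloor$. One agent arrives in period $T$. Its type is a pair $(j,b)$, and its value is $V$ if $x_j=b$ and zero otherwise.

Put $\alpha=4\epsilon/V\le1/4$. For an unknown $\sigma\in\{0,1\}^J$, let $j$ be uniform and let $b=\sigma_j$ with probability $\frac12+\alpha$. The optimal choice is $x=\sigma$, and each wrong bit loses $2\alpha V/J$.

If two strings $\sigma$ differ in one bit, the Kullback-Leibler divergence between their scenario distributions is
$$\frac{2\alpha}{J}\ln\frac{1+2\alpha}{1-2\alpha}\le\frac{16\alpha^2}{J}.$$
Suppose $M\le J/(32\alpha^2)=JV^2/(512\epsilon^2)$. By Pinsker's inequality, the two distributions of $M$ scenarios are within total variation distance $1/2$. For uniform $\sigma$, each bit of $x$ is then wrong with probability at least $1/4$. The average loss is at least $\alpha V/2=2\epsilon$, a contradiction. ∎

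## 5 Exact Truthfulness without Free Disposal

Without free disposal, the mechanism must act on real reports only. We then replace the maximum in the Bellman equation by a convex polynomial whose gradient can be sampled exactly from a fixed number of draws. The construction uses Bernstein polynomials, as is usual for Bernoulli factories [16], together with pairwise independent sampling [4]. Set
$$\gamma=\frac{\epsilon}{12n^2TV},\qquad\beta=2n\gamma,\qquad d=\lceil 8n^3/\gamma^3\rceil .$$

**Lemma 3** *For each $1\le\nu\le n$ there is a polynomial $P_\nu$, convex on $[0,1]^\nu$, with the following properties for all $x\in[0,1]^\nu$.*

- *(Approximation) $\nabla P_\nu(x)$ is a probability vector, and $|P_\nu(x)-\max_kx_k-2\nu\beta|\le\beta$.*
- *(Sampling) Given independent random vectors $X^1,\dots,X^d\in[0,1]^\nu$, each with mean $x$, one can draw an index with distribution $\nabla P_\nu(x)$. One can also compute an unbiased estimate of $P_\nu(x)$ that always lies in $[0,1+3n\beta]$. Both take time polynomial in $n$ and $d$.*

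**Proof:** For a vector $x$, write $\bar x$ for the mean of its coordinates and $x^\circ=x-\bar x\mathbf 1$. Let $F(u)=\gamma\ln\sum_ke^{u_k/\gamma}$. This function is convex, lies within $\gamma\ln n$ of the maximum, and satisfies $F(u+c\mathbf1)=F(u)+c$. Its gradient is a probability vector. Its second and third partial derivatives are $1/\gamma$ and $1/\gamma^2$ times central moments of indicator variables, and so are bounded by $1/\gamma$ and $1/\gamma^2$.

Let $p(x)=(\mathbf1+x^\circ)/\nu$, a probability vector that is affine in $x$. Let $N_d$ be the vector of counts in $d$ independent draws from $p(x)$, and put $s=\nu/d$. Define
$$G(x)=\bar x-1+E\,F(sN_d),\qquad H(x)=\bar x+\frac{\|x^\circ\|_2^2}{4\nu},$$
$$P_\nu=(1-\gamma)G+\gamma H+2\nu\beta .$$
Write $D_kF(u)=(F(u+se_k)-F(u))/s$ and $DF=(D_kF)_k$. Differentiating the multinomial expectation gives
$$\nabla G(x)=E\big[\mathbf1/\nu+(DF(sN_{d-1}))^\circ\big],$$
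$$u^\top\nabla^2G(x)\,u=(1-1/d)\sum_{j,k}u^\circ_ju^\circ_k\,E\,D_jD_kF(sN_{d-2}).$$

*Convexity.* We have $|D_jD_kF-\partial_j\partial_kF|\le s/\gamma^2$, and $F$ is convex. Hence
$$u^\top\nabla^2G\,u\ge-\frac{s}{\gamma^2}\|u^\circ\|_1^2\ge-\frac{\nu s}{\gamma^2}\|u^\circ\|_2^2\ge-\frac{\gamma}{8\nu}\|u^\circ\|_2^2 .$$
Since $u^\top\nabla^2H\,u=\|u^\circ\|_2^2/(2\nu)$, the polynomial $P_\nu$ is convex on the cube.

*Drawing an index.* Make one draw from each of $p(X^1),\dots,p(X^{d-1})$, and let $N$ be the counts. Since $p$ is affine, $N$ is distributed as $N_{d-1}$. The vector
$$(1-\gamma)\Big[\frac{\mathbf1}\nu+(DF(sN))^\circ\Big]+\gamma\Big[\frac{\mathbf1}\nu+\frac{(X^d)^\circ}{2\nu}\Big]\tag{9}$$
has mean $\nabla P_\nu(x)$, and its coordinates sum to one. Because $|D_kF-\partial_kF|\le s/\gamma$, the first bracket is within $2s/\gamma\le\gamma/(2\nu)$ of $\nabla F(sN)\ge0$ in each coordinate. The second bracket is at least $1/(2\nu)$ in each coordinate. So (9) is always a probability vector, and we draw the index from it.

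*Estimating the value.* Take a prime $q\in(d,2d]$ and independent uniform $\omega_1,\dots,\omega_d\in[0,1)$. For each $(\xi,\zeta)\in\mathbb Z_q^2$, make the $j$th draw by inverting the distribution function of $p(X^j)$ at $\omega_j+(\xi+\zeta j)/q\bmod1$. Let $N^{\xi,\zeta}$ be the counts of these $d$ draws. Each $N^{\xi,\zeta}$ is distributed as $N_d$. With $Y=\frac1d\sum_jX^j$, the quantities
$$\hat G=\bar Y-1+\frac1{q^2}\sum_{\xi,\zeta}F(sN^{\xi,\zeta}),\qquad \hat H=\bar Y+\frac{(X^1)^\circ\cdot(X^2)^\circ}{4\nu}$$
are unbiased for $G(x)$ and $H(x)$.

Now fix all $X^j$ and $\omega_j$, and let $(\xi,\zeta)$ be uniform. The $d$ draws are pairwise independent, and the $j$th has each outcome probability within $1/q$ of that under $p(X^j)$. So $sN^{\xi,\zeta}$ has total variance at most $s^2d=\nu^2/d$, and its mean is within $\nu/q$ of $\mathbf1+Y^\circ$ in the supremum norm. As $F$ is 1-Lipschitz in that norm, in every realization
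$$|\hat G-F(Y)|\le\nu/\sqrt d+\nu/q\le\gamma .$$
Also $|\hat H-\max_kY_k|\le2$. The unbiased estimate $(1-\gamma)\hat G+\gamma\hat H+2\nu\beta$ is therefore always within $\gamma(\ln n+3)\le\beta$ of $\max_kY_k+2\nu\beta$, and lies in $[0,1+3n\beta]$.

Setting every $X^j=x$ and taking expectations, here and in (9), proves the approximation property. ∎

**Theorem 5** *For every $0<\epsilon\le V$ there is a mechanism that uses no fictitious reports, is $\epsilon$-efficient in an exact BNE, and is individually rational in expectation. Each decision or payment takes $O((nC)^T)$ time and samples in the worst case, where $C$ is polynomial in $n$, $T$ and $V/\epsilon$.*

**Proof:** Let $R_t=V(1+3n\beta)^{T-t}$. Since $3n\beta T=\epsilon/(2V)\le1/2$, we have $R_t\le2V$. Put $W=w$ on terminal states. For a state $h$ of period $1\le t\le T$ with $\nu=|K(h)|$, define
$$Q(h,k)=E_{y\sim f_{t+1}}W(h,k,y),\qquad W(h)=R_tP_\nu\big(Q(h,\cdot)/R_t\big),$$
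$$\pi(\cdot|h)=\nabla P_\nu\big(Q(h,\cdot)/R_t\big).$$

By backward induction, $W$ in period $t$ has an unbiased estimate in $[0,R_{t-1}]$. For the inductive step, draw $d$ fresh batches for each decision, estimate $W$ independently at the successors, divide by $R_t$, and apply Lemma 3. This also shows that the arguments of $P_\nu$ lie in the cube. The same recursion samples exactly from $\pi(\cdot|h)$. It visits $O((nd)^T)$ nodes, each at polynomial cost.

The mechanism enters every report, draws decisions from $\pi$, and charges (1) with fresh unbiased estimates of $W$.

Inequality (2) still holds. For equal menus it is the convexity of $P_\nu$. Suppose instead that $K(h')\supset K(h)$ has size $\nu'>\nu$. If $x$ is the restriction of $x'$ to $K(h)$, then
$$P_{\nu'}(x')\ge\max_kx'_k+(2\nu+1)\beta\ge P_\nu(x),$$
and convexity of $P_\nu$ again gives (2). Identity (5), with the row average replaced by expectation under $f_{t+1}$, holds by construction. Hence (7) and (8) hold, and $\Gamma(g_a)\ge0$ as before. Estimating the rebate does not change its expectation, so the proof of Theorem 2 gives the exact BNE and individual rationality in expectation.

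For efficiency, $W(h)\ge\max_kQ(h,k)$ implies $E\,W(h_1)\ge\mathrm{OPT}$. Convexity gives
$$\nabla P_\nu(x)\cdot x\ge P_\nu(x)-P_\nu(0)\ge P_\nu(x)-3n\beta .$$
Thus $E\,W(h_{t+1})\ge E\,W(h_t)-6n\beta V=E\,W(h_t)-\epsilon/T$. Summing over $t$ gives $E\,w(h_{T+1})\ge\mathrm{OPT}-\epsilon$. ∎

## 6 Application to the WiFi Problem

Consider the coffeehouse of [20], with $c$ channels and at most $A$ arrivals per period. Let a decision assign each free channel to at most one agent who has reported, for a duration of at most $d_{\max}$ chosen by the center. Menus are monotone, because an earlier report only adds options. Free disposal holds, because a channel may stay idle.

If a period of access is worth at most $v_{\max}$, then $V\le cTv_{\max}$ and $\ln n=O(c\log(2ATd_{\max}))$. Theorem 3 gives an exactly truthful, $\epsilon$-efficient mechanism from
$$O\big(c^3T^5v_{\max}^2\log(2ATd_{\max})/\epsilon^2\big)$$
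independent records of past demand. This is polynomial in every parameter, although the number of decisions is exponential in $c$. The bound is unchanged if values are continuous or vary from period to period. As in [20], the general run-time bound remains exponential in the horizon.

## References

[1] S. Athey and I. Segal. An efficient dynamic mechanism. *Econometrica*, 81(6), 2013.

[2] D. Bergemann and J. Välimäki. The dynamic pivot mechanism. *Econometrica*, 78(2), 2010.

[3] Y. Cai, A. Oikonomou, G. Velegkas, and M. Zhao. An efficient $\varepsilon$-BIC to BIC transformation and its application to black-box reduction in revenue maximization. In *Proc. SODA*, 2021. arXiv:1911.10172.

[4] B. Chor and O. Goldreich. On the power of two-point based sampling. *Journal of Complexity*, 5(1), 1989.

[5] F. Constantin and D. C. Parkes. Self-correcting sampling-based dynamic multi-unit auctions. In *Proc. ACM EC*, 2009.

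[6] S. Dughmi, J. D. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In *Proc. STOC*, 2017. arXiv:1703.04143.

[7] Y. A. Gonczarowski and S. M. Weinberg. The sample complexity of up-to-$\varepsilon$ multi-dimensional revenue maximization. In *Proc. FOCS*, 2018. arXiv:1808.02458.

[8] J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, and M. Valko. Planning in entropy-regularized Markov decision processes and games. In *Proc. NeurIPS*, 2019.

[9] C. Guo, Z. Huang, Z. G. Tang, and X. Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. In *Proc. COLT*, 2021.

[10] J. D. Hartline, R. Kleinberg, and A. Malekian. Bayesian incentive compatibility via matchings. In *Proc. SODA*, 2011.

[11] Z. Huang and S. Kannan. The exponential mechanism for social welfare: Private, truthful, and nearly optimal. In *Proc. FOCS*, 2012.

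[12] B. Jin, T. Kesselheim, W. Ma, and S. Singla. Sample complexity of posted pricing for a single item. arXiv:2406.00819, 2024.

[13] C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, and M. Shenfeld. A new analysis of differential privacy's generalization guarantees. arXiv:1909.03577, 2019.

[14] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. In *Proc. IJCAI*, 1999.

[15] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *Proc. FOCS*, 2007.

[16] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15(1A), 2005.

[17] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 43, 1978.

[18] D. C. Parkes and Q. Duong. An ironing-based approach to adaptive online mechanism design in single-valued domains. In *Proc. AAAI*, 2007.

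[19] D. C. Parkes and S. Singh. An MDP-based approach to online mechanism design. In *Proc. NIPS*, 2003.

[20] D. C. Parkes, S. Singh, and D. Yanovsky. Approximately efficient online mechanism design. In *Proc. NIPS*, 2004.
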